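# Delay management when the never-meet property almost holds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *delay management problem* asks which connections should be kept when vehicles are late, so that the total delay of the customers is minimal. Schöbel solved it in linear time under the *never-meet property* and observed that practical data often come close to this property. We ask what coming close is worth. Our measure is the number $c$ of *conflicts*, i.e., of surplus arcs in the part of the network reachable from the source delays.

We use her model, with a fixed set $\mathcal P$ of customer paths, arbitrary slack times, and one period that is at least the largest source delay. We find an optimal solution with $2^{O(c)}|\mathcal P|^{c/2}$ minimum cuts. For a $(1+\varepsilon)$-approximation, $2^{O(c)}\varepsilon^{-c/2}$ minimum cuts suffice, up to a logarithmic factor. If no customer changes more than $k$ times, the problem is solvable in $2^{O(c)}(k+1)^c$ times linear time.

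The problem is W[1]-hard in $c$, even with one source delay and no slack, although its simplification with constant weights needs only $2^c$ minimum cuts. The exponents $c/2$, $c/2$ and $c$ are optimal up to an additive constant, unless Max-SAT with $N$ variables and $m$ clauses of unbounded width can be solved in time $2^{(1-\delta)N}(N+m)^{O(1)}$ for some $\delta>0$.

## 1 Introduction

Consider a customer who plans to use three vehicles. The first is late and the second does not wait, so she loses a whole period. Later the third vehicle is held for some other late feeder. This second delay no longer affects her. The cost of the later decision therefore depends on the earlier one, which may have been taken far away.

Schöbel [Sch04] identified a situation in which this dependence disappears. If the events reachable from the source delays form disjoint trees, the *total delay management problem* (TDM) is equivalent to a model (TDM-const) with constant weights and can be solved in linear time. She counted the conflicts with this *never-meet property* in real data, found few, and proposed to branch on them. This leads to our question: **by what factor does one conflict increase the work needed to solve (TDM)?**

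Much is known about other restrictions. In [GGJ+04], minimum cuts solve the case of a single delayed train if customers change at most twice or the railway network has a tree structure, and dynamic programming solves a line. NP-hardness under restrictions on transfers, topology and slack times is proved in [GJPS05]. The never-meet property is extended to limited track capacity in [SS10]. For re-routing see [DHSS12], and for polyhedral results see [DDL19].

The closest parameterized result appears to be that of [KS25]. It concerns a feasibility problem in temporal graphs, and its running time is exponential in both the feedback edge number and the number of passengers. We know of no earlier bound for (TDM) in terms of the number $c$ of conflicts beyond the case $c=0$.

We show that, up to a constant, one conflict costs at most a factor of

- $k+1$ for an exact solution, if customers change at most $k$ times (Theorem 2),
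- $\sqrt{|\mathcal P|}$ for an exact solution in general (Theorem 3),
- $1/\sqrt\varepsilon$ for a $(1+\varepsilon)$-approximation (Theorem 4).

For (TDM-const) the factor is at most 2 (Theorem 1). For (TDM) no constant factor is possible unless FPT = W[1] (Theorem 5). Under the assumption on Max-SAT stated in the abstract, the three exponents are optimal up to an additive constant (Theorem 6).

The square roots have a geometric reason. After $2^{O(c)}$ guesses, the difficult part of a solution is a point in a grid of dimension at most $c$. Each customer obstructs a minimum cut formulation only along a set of codimension two. Such sets can be avoided by a partition of the kind that Overmars and Yap [OY91] introduced for Klee's measure problem.

Section 2 fixes the notation. Section 3 derives a quadratic model, which Section 4 uses for the algorithms. Section 5 contains the lower bounds, and we close with some open points.

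## 2 Notation and basic properties

Let $\mathcal N=(\mathcal E,\mathcal A)$ be an acyclic event-activity network with $\mathcal A=\mathcal A_{wait}\cup\mathcal A_{drive}\cup\mathcal A_{change}$. We are given slack times $s_a\ge0$ and source delays $d_i\geq 0$. Put $\mathcal E_{del}=\{i:d_i>0\}$ and $D=\max_i d_i$. As in [Sch04], there is one period $T\ge D$.

A customer path $p\in\mathcal P\neq\emptyset$ has a weight $w_p>0$, a first event $o(p)$ and a last event $t(p)$. All data are integers. By $L$ we denote the length of the input, in which the paths are listed explicitly. Running times count arithmetic operations.

**Definition 1** *A vector $y\in\mathbb N^{\mathcal E}$ **violates** the arc $a=(i,j)$ if $y_i-y_j>s_a$. It is **feasible** if $y\ge d$ and it violates only changing activities. The **cost** of a path $p$ is $T$ if $p$ contains a violated arc, and $y_{t(p)}$ otherwise.*

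**(TDM):** *Find a feasible $y$ minimizing $f(y)=\sum_{p\in\mathcal P}w_p\cdot(\text{cost of }p)$.*

The optimal value is denoted by OPT. The model **(TDM-const)** instead minimizes

$$f_{const}(y)=\sum_{i\in\mathcal E}w_iy_i+T\sum_{a\text{ violated by }y}w_a,$$

where $w_i$ is the total weight of the paths ending in $i$, and $w_a$ that of the paths containing $a$.

Call a feasible $y$ **tight** if every $j$ with $y_j>0$ satisfies $y_j=d_j$, or $y_j=y_i-s_a$ for some arc $a=(i,j)$. The next lemma is the time-minimal construction of [Sch04].

**Lemma 1** *Both problems have a tight optimal solution.*

Proof: Given a feasible $y$, define in topological order

$$y'_j=\max\bigl(\{d_j\}\cup\{y'_i-s_a: a=(i,j)\text{ is not violated by }y\}\bigr).$$

By induction, $y'_j\le\min\{y_j,D\}$. Every arc violated by $y'$ is violated by $y$, so $y'$ is feasible and tight. Since $D\le T$, neither objective increases. QED

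Let $\mathcal H$ be the set of events reachable from $\mathcal E_{del}$, including $\mathcal E_{del}$ itself. Tight solutions vanish outside $\mathcal H$, and no arc leaves $\mathcal H$. We may therefore delete all other events and shorten each path to its part in $\mathcal H$.

**Notation 1** *The network $G$ arises from $\mathcal H$ by adding a root $\rho$ with $y_\rho=D$ and, for each $i\in\mathcal E_{del}$, a non-changing arc $(\rho,i)$ with slack $D-d_i$.*

The condition $y_i\ge d_i$ now says that $(\rho,i)$ is not violated.

**Definition 2** *The **number of conflicts** is $c=\sum_{j\in\mathcal H}(\deg^-_G(j)-1)$, where $\deg_G^-$ is the in-degree in $G$.*

Thus $c=0$ if and only if the sets reachable from the individual source delays are disjoint trees. This is the never-meet property [Sch04, Definition 3]. The experiments in [Sch04] first discard the events that cannot gain a delay, whereas we count conflicts in all of $\mathcal H$. The remark after Theorem 5 shows why this is necessary.

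We use the following classical fact, see [PR75, BH02].

**Lemma 2** *Let a function of binary variables be the sum of an affine function and of terms $-b\,uv$ with $b\ge0$. Let constraints of the forms $u\le v$, $u=0$ and $u=1$ be given. Then one minimum cut computation in a network of linear size finds a minimizer or shows that the constraints are inconsistent.*

All minimum cuts below are computed in networks with $O(L)$ nodes and arcs.

## 3 Spanning trees and a quadratic model for (TDM)

### 3.1 Delays along a spanning tree

Choose one entering arc of $G$ for each event. Since $G$ is acyclic, this gives a spanning tree $F$ directed away from $\rho$. There are $\prod_{j\in\mathcal H}\deg_G^-(j)\le2^c$ such trees. Exactly $c$ arcs lie outside $F$, and we call them **chords**.

**Notation 2** *Put $Y_\rho=D$, and $Y_j=\max\{0,Y_i-s_a\}$ for $a=(i,j)\in F$. This arc is **optional** if $a\in\mathcal A_{change}$ and $Y_j>0$. A binary vector $x$ on the nodes of $G$ is **consistent** if $x_\rho=1$ and*

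$$x_j\le x_i\ \text{ for all }(i,j)\in F,\qquad x_j=x_i\ \text{ for all non-optional }(i,j)\in F. \tag{1}$$

*We define $y(x)$ by $y(x)_j=Y_jx_j$.*

**Lemma 3**

1. *For consistent $x$, an arc $(i,j)\in F$ is violated by $y(x)$ if and only if $x_i=1$ and $x_j=0$. Hence $y(x)$ is feasible if and only if it violates no non-changing chord.*
2. *Every tight solution equals $y(x)$ for some tree $F$ and some consistent $x$.*

Proof: Let $a=(i,j)\in F$. If $x_i=0$ or $x_i=x_j=1$, then $a$ is not violated. If $x_i=1$ and $x_j=0$, then $a$ is optional. In this case $Y_i-s_a=Y_j>0$, so $a$ is violated. This proves part 1.

Now let $y$ be tight. If $y_j>0$, choose for $F$ an arc $a=(i,j)$ of $G$ with $y_j=y_i-s_a$. Otherwise choose any arc entering $j$. Set $x_j=1$ if and only if $y$ violates no arc on the tree path from $\rho$ to $j$. We show $y_j=Y_jx_j$ by induction along the arcs $a=(i,j)\in F$.

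**Case 1:** $y_j>0$. Then $y_i>0$, so $x_i=1$ and $y_i=Y_i$. As $a$ is not violated, $x_j=1$. Moreover $y_j=Y_i-s_a=Y_j$.

**Case 2:** $y_j=0$. If $x_j=0$ we are done. If $x_j=1$, then $x_i=1$ and $Y_i-s_a=y_i-s_a\le0$, so $Y_j=0$.

Clearly $x_j\le x_i$. If $x_i=1$ and $x_j=0$, then $a$ is violated by the feasible vector $y$, so $a\in\mathcal A_{change}$ and $Y_j>0$. Thus $x$ is consistent. QED

### 3.2 The model with constant weights

**Theorem 1** *(TDM-const) can be solved with at most $2^c$ minimum cuts.*

Proof: Fix $F$, and let $a=(i,j)$ be any arc of $G$. The indicator of "$y(x)$ violates $a$" equals

- $0$, if $Y_i\le s_a$,
- $x_i$, if $Y_i-s_a>Y_j$,
- $x_i-x_ix_j$, otherwise.

Hence $f_{const}(y(x))$ has the form required in Lemma 2. For non-changing arcs the indicator must vanish, which gives constraints $x_i=0$ or $x_i\le x_j$. By Lemmas 1 and 3, the best solution over all $F$ is optimal. QED

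### 3.3 Patterns

For (TDM) we have to guess more than the tree.

**Notation 3** *The **skeleton** $K$ of $F$ consists of $\rho$ and the tree paths from $\rho$ to the ends of the chords. Its **key nodes** are $\rho$, the ends of the chords, and the nodes with at least two children in $K$. The key nodes divide $K$ into directed paths, called **segments**, whose inner nodes are not key nodes. The **anchor** of an event $j$ is the last node of $K$ on the tree path from $\rho$ to $j$.*

The chords have at most $2c$ ends, and these include all leaves of $K$ other than $\rho$. Hence there are at most $4c$ key nodes besides $\rho$.

**Definition 3** *A **pattern** is a tree $F$ together with the values on the key nodes of some consistent $x$ for which $y(x)$ is feasible. An **extension** of the pattern is any consistent vector with these values.*

There are at most $2^c\cdot2^{4c}=32^c$ candidates for patterns, and each can be checked in linear time. The pattern determines which chords are violated, so every extension gives a feasible solution. By Lemmas 1 and 3, some extension of some pattern is optimal.

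**Notation 4** *A segment is **open** if its first node has value 1 and its last node has value 0. It is **active** if, in addition, the subtree of $F$ rooted at its last node contains the tail of a chord.*

In every extension, an open segment contains exactly one violated arc, and the other segments contain none. All nodes below an open segment have value 0. The subtrees rooted at the last nodes of different open segments are therefore disjoint. Consequently, **the number $r$ of active segments is at most $c$.**

**Lemma 4** *For each pattern one can compute in time $O(L)$ an affine function $A$ and a set $\mathcal Q\subseteq\mathcal P$ such that all extensions $x$ satisfy*

$$f(y(x))=A(x)-\sum_{p\in\mathcal Q}b_p\,(1-x_{o(p)})\,x_{t(p)},\qquad b_p=w_p(T-Y_{t(p)})\in[0,Tw_p]. \tag{2}$$

*Every $p\in\mathcal Q$ has the following properties.*

1. *The event $o(p)$ is an inner node of an active segment, and $p$ follows this segment to its end. In particular, $p$ costs $T$ if $x_{o(p)}=1$.*
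2. *The anchor of $t(p)$ is not an inner node of the same segment.*

Proof: Write $o=o(p)$ and $t=t(p)$. By Lemma 3, a tree path from a node $v$ to $t$ costs

$$Tx_v-(T-Y_t)x_t. \tag{3}$$

This is affine, so assume that $p$ contains a chord. Let $u$ and $v$ be the first and the last key node on $p$.

Before $u$ and after $v$, the path uses only tree arcs. A tree path ending in a key node lies in $K$. Hence the part from $u$ to $v$ consists of chords and whole segments. Moreover, either $o=u$, or $o$ is an inner node of the segment $\sigma$ ending in $u$.

**Case 1:** The part from $u$ to $v$ contains a violated chord or an open segment. Then $p$ has the constant cost $T$.

**Case 2:** Case 1 does not apply, and $o=u$ or $\sigma$ is not open. Then no arc before $v$ is violated, and the cost is (3).

**Case 3:** Case 1 does not apply, and $o$ is an inner node of the open segment $\sigma$. An arc before $v$ is violated if and only if $x_o=1$. The cost is therefore

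$$Tx_o+(1-x_o)\bigl(Tx_v-(T-Y_t)x_t\bigr).$$

The pattern fixes $x_v$. If $x_v=0$, then $x_t=0$ and the cost is $Tx_o$. If $x_v=1$, the cost is $T-(T-Y_t)(1-x_o)x_t$, and we put $p$ into $\mathcal Q$.

This proves (2). Now let $p\in\mathcal Q$. The tail of the first chord on $p$ lies in the subtree rooted at $u$, so $\sigma$ is active. For property 2, note that $v$ is the last key node on the tree path from $\rho$ to $t$. If the anchor of $t$ were an inner node of $\sigma$, then $v$ would be the first node of $\sigma$. We would obtain a directed cycle from $v$ along $\sigma$ to $o$ and along $p$ back to $v$. QED

The products $x_{o(p)}x_{t(p)}$ enter (2) with the wrong sign for Lemma 2. They are the only remaining difficulty.

## 4 Solving (TDM) in the case of few conflicts

### 4.1 The special case with few transfers

**Theorem 2** *If every customer path contains at most $k$ changing activities, (TDM) can be solved in time $O(32^c(k+1)^cL)$.*

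Proof: Fix a pattern. On each active segment, mark the last $k$ changing activities, or all of them if there are fewer. Guess which marked arc is violated, or that none is. There are at most $(k+1)^c$ combinations. Each is expressed by fixing values of $x$ and by equations $x_i=x_j$ on tree arcs.

Let $p\in\mathcal Q$. All changing activities between $o(p)$ and the end of its segment are marked, and $x_{o(p)}=1$ if and only if one of them is violated. So the guess determines $x_{o(p)}$, and (2) becomes affine. Every constraint concerns one node or one arc of $F$. Dynamic programming from the leaves of $F$, with two states per node, finds the minimum in linear time. QED

For $c=0$ we recover the linear running time of [Sch04].

### 4.2 Allowing arbitrary paths

Fix a pattern with active segments $\sigma_h=(v^h_0,\dots,v^h_{\ell_h})$, $h=1,\dots,r$. For an extension $x$, let $\xi_h(x)\in\{0,\dots,\ell_h-1\}$ be the largest $l$ such that $v^h_l$ has value 1.

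**Definition 4** *A **box** is a product $B=\prod_{h=1}^r[\alpha_h,\beta_h]$ of integer intervals with $0\le\alpha_h\le\beta_h<\ell_h$. An extension $x$ lies in $B$ if $\xi(x)\in B$. The nodes $v_l^h$ with $\alpha_h<l\le\beta_h$ are **undecided**. A path $p\in\mathcal Q$ is **critical** for $B$ if both $o(p)$ and the anchor of $t(p)$ are undecided.*

Requiring $x$ to lie in $B$ amounts to fixing the values of all other nodes of the active segments. By Lemma 4, the two undecided nodes of a critical path lie on two *different* active segments. A path that is critical for a sub-box of $B$ is also critical for $B$.

**Lemma 5** *One minimum cut either shows that $B$ contains no extension, or finds an extension $x$ in $B$ with*

$$f(y(x))\le\min_{x'\text{ in }B}f(y(x'))+\sum_{p\text{ critical for }B}b_p.$$

Proof: Delete the terms of the critical paths from the sum in (2). At every $x$, this raises the function by an amount between 0 and $\sum_{p\text{ critical}}b_p$. It thus suffices to minimize the new function exactly.

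Substitute all values fixed by the pattern and by $B$. Let $W$ be the set of events whose anchor is undecided, and use the variable $\bar x_j=1-x_j$ for $j\in W$.

If the term of $p$ is still quadratic, then $o(p)$ is undecided, so $o(p)\in W$. As $p$ is not critical, $t(p)\notin W$. The term therefore reads $-b_p\bar x_{o(p)}x_{t(p)}$.

It remains to check the constraints (1). A tree arc with both ends in $W$, or with both ends outside $W$, gives constraints of the form $u\le v$. The ends of a tree arc outside $K$ have the same anchor. So a tree arc with exactly one end in $W$ lies on an active segment, and its other end is fixed. Its constraints involve only one variable. Hence Lemma 2 applies. QED

Cutting each axis once and for all into $q$ pieces guarantees only that the critical weight drops by a factor of $q$. Adaptive cuts achieve $q^2$ with the same number of boxes. The idea is that of [OY91], and the use of weights on faces of codimension two follows Chan [Cha13]. We prove the version we need.

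**Lemma 6** *Let $q\ge2$ be an integer. Let the paths in $\mathcal Q$ carry weights $\pi_p\ge0$, and let $\Pi$ be the total weight of those critical for $B$. In time $O(q^rL)$ one can partition $B$ into at most $q^r$ boxes, in each of which the critical paths have total weight at most $\Pi/q^2$.*

Proof: For a path $p$ critical for $B$, let $e_h(p)\in\{0,1,2\}$ count how many of its two segments are among $\sigma_1,\dots,\sigma_h$. For a sub-box $B'$ put

$$\Phi_h(B')=\sum_{p\text{ critical for }B'}\pi_p\,q^{e_h(p)}.$$

Then $\Phi_0(B)=\Pi$, and $\Phi_r(B')$ is $q^2$ times the critical weight of $B'$. It suffices to split any $B'$ along coordinate $h$ into at most $q$ boxes $B''$ with $\Phi_h(B'')\le\Phi_{h-1}(B')$. We then apply this to all current boxes for $h=1,\dots,r$ in turn.

Consider the paths critical for $B'$ that have one of their two undecided nodes on $\sigma_h$. Each places the mass $\pi_pq^{e_{h-1}(p)}$ on the index of this node. Let $M$ be the total mass. If $M=0$, we do not split.

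Otherwise, for $\nu=1,\dots,q-1$, let $l_\nu$ be the smallest index such that the indices up to $l_\nu$ carry mass at least $\nu M/q$. Split the $h$-th interval between $l_\nu-1$ and $l_\nu$ for every $\nu$.

Each $l_\nu$ is the left end of a piece, so $v^h_{l_\nu}$ is undecided in no piece. The undecided indices of a piece lie strictly between two consecutive $l_\nu$, or before the first, or after the last. They therefore carry mass at most $M/q$.

The paths under consideration thus contribute at most $q\cdot M/q=M$ to $\Phi_h(B'')$, and they contributed $M$ to $\Phi_{h-1}(B')$. The contribution of the other paths does not increase. Each box is split in time $O(L)$. QED

**Algorithm 1: Searching a box**

**Input:** A pattern, a box $B$, weights $\pi$, an integer $q\ge2$.

**Output:** An extension in $B$, if there is one.

**Step 1.** Partition $B$ according to Lemma 6.

**Step 2.** Apply Lemma 5 to each part.

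**Step 3.** Output the extension with the smallest value of $f$ found.

**Theorem 3** *(TDM) can be solved with at most $32^c(\sqrt{|\mathcal P|}+1)^c$ minimum cuts. The remaining work is at most $O(L)$ times this bound.*

Proof: For each pattern, run Algorithm 1 on the full box with $\pi\equiv1$ and $q=\lfloor\sqrt{|\mathcal P|}\rfloor+1$. Every part has at most $|\mathcal P|/q^2<1$ critical paths, that is, none. So Lemma 5 solves every part exactly. QED

### 4.3 An approximation scheme

For a relative error bound we need a starting box whose critical weight is $O(\mathrm{OPT})$. We obtain it by guessing roughly how many customers miss a connection on each active segment.

**Theorem 4** *For $0<\varepsilon\le1$, a feasible $y$ with $f(y)\le(1+\varepsilon)\mathrm{OPT}$ can be found with at most*

$$\left(\frac{768}{\sqrt\varepsilon}\right)^{c}\Bigl(3+\log_2\bigl(T\textstyle\sum_p w_p\bigr)\Bigr)$$

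*minimum cuts. The remaining work is at most $O(L)$ times this bound.*

Proof: By Theorem 3 we may assume $c\ge1$. For a pattern, define

$$C_h(l)=T\sum\bigl\{w_p: p\in\mathcal Q,\ o(p)\in\{v_1^h,\dots,v_l^h\}\bigr\}.$$

This function is nondecreasing, and $C_h(0)=0$. We enumerate

- all patterns,
- all $\Lambda\in\{0,1,2,4,\dots\}$ up to the first value that is at least $T\sum_pw_p$,
- all nonnegative integers $n_1,\dots,n_r$ with sum at most $2c$, of which there are $\binom{2c+r}{r}\le8^c$ choices.

In each case let $\beta_h$ be the largest $l<\ell_h$ with $C_h(l)\le n_h\Lambda/c$. Run Algorithm 1 on $B=\prod_h[0,\beta_h]$ with $\pi_p=b_p$ and $q=\lceil2/\sqrt\varepsilon\rceil\le3/\sqrt\varepsilon$. Return the best solution found. Since $32\cdot8\cdot3=768$, the number of cuts is as claimed.

Let $x^*$ be an optimal extension of some pattern, and put $\xi^*=\xi(x^*)$. By Lemma 4, every path counted in $C_h(\xi_h^*)$ costs $T$ in this solution. No path is counted for two indices $h$. Hence

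$$\sum_hC_h(\xi^*_h)\le \mathrm{OPT}.$$

As OPT is an integer between 0 and $T\sum_pw_p$, some enumerated $\Lambda$ satisfies $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$. Put $n_h=\lceil c\,C_h(\xi_h^*)/\Lambda\rceil$, or $n_h=0$ if $\Lambda=0$. Then $\sum_hn_h\le c+r\le2c$, and the corresponding box $B$ contains $x^*$.

Every path critical for $B$ is counted in some $C_h(\beta_h)$, and $b_p\le Tw_p$. Therefore

$$\Pi\le\sum_hC_h(\beta_h)\le2\Lambda\le4\,\mathrm{OPT}.$$

In the part of $B$ containing $x^*$, Lemmas 5 and 6 give a solution of value at most $\mathrm{OPT}+4\,\mathrm{OPT}/q^2\le(1+\varepsilon)\mathrm{OPT}$. QED

## 5 Lower bounds

### 5.1 A main line with loops

All lower bounds come from one construction. It shows that $c$ conflicts suffice to evaluate arbitrary 0-1 functions of sums of $c$ monotone terms.

**Notation 5** *Let $c,n\ge2$ and $\Gamma\ge cn$ be integers. A **test** consists of a function $\varphi:\{0,\dots,\Gamma\}\to\{0,1\}$ and nondecreasing functions $g_1,\dots,g_c:\{0,\dots,n-1\}\to\mathbb N$ with $g_h(0)=0$ and $\sum_hg_h(n-1)\le\Gamma$. A vector $\xi\in\{0,\dots,n-1\}^c$ **fails** the test if $\varphi(\sum_hg_h(\xi_h))=1$.*

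**Lemma 7** *Given $m\geq1$ tests, one can construct an instance of (TDM) and an integer $C$ such that*

$$\mathrm{OPT}=C+\min_\xi\,(\text{number of tests failed by }\xi)\qquad\text{and}\qquad \mathrm{OPT}\le44m\Gamma^2.$$

*The instance has $c$ conflicts, one source delay, no slack, $D=1$ and $T=2$. It has $O(mcn\Gamma)$ paths with weights $O(m\Gamma^2)$. Each path has $O(n+c)$ events and fewer than $2n$ changing activities. The construction takes $O(mcn\Gamma(n+c))$ operations.*

Proof: *The network.* A main vehicle serves the stations $0,1,\dots,2c+1$. Its arrival at station 1 has source delay 1. Every other vehicle performs a single driving activity.

For $h=1,\dots,c$, the vehicles $(h,1),\dots,(h,n)$ form *loop $h$*, which leads from station $2h-1$ through new stations to station $2h$. There are changing activities from the main vehicle into $(h,1)$, from $(h,l)$ into $(h,l+1)$, and from $(h,n)$ into the main vehicle.

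For each test and each $\theta\in\{1,\dots,\Gamma-1\}$, a *final vehicle* leaves station $2c+1$, with a changing activity from the main vehicle into it.

All slack times are zero. The only events with two entering arcs are the departures of the main vehicle at the stations $2,4,\dots,2c$. So there are $c$ conflicts.

In a tight solution, the main vehicle has delay 1 from station 1 on. Every other vehicle $e$ has the same delay $z_e\in\{0,1\}$ at both of its events, and $z_{h,1}\ge\dots\ge z_{h,n}$. Conversely, every such choice is feasible.

Call the choice *regular* if $z_{h,n}=0$ for all $h$. A regular choice consists of arbitrary values for the final vehicles and a vector $\xi\in\{0,\dots,n-1\}^c$, where $z_{h,l}=1$ exactly for $l\le\xi_h$.

*The customers.* Let $e$ be a final vehicle or one of the first $n-1$ vehicles of a loop. We use three kinds of paths ending with $e$. Their costs in a regular solution are as follows.

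- **(a)** A ride on $e$ alone costs $z_e$.
- **(b)** A path that starts at station 0 and uses only the main vehicle before entering $e$, or the loop of $e$, costs $2-z_e$.
- **(c)** Let $l<n$, and let $e$ be final or belong to a loop after loop $h$. The path starts with $(h,l)$, follows loop $h$ to its end, changes into the main vehicle and continues as in (b). If $z_{h,l}=1$, it misses a connection in loop $h$, because $z_{h,n}=0$. Its cost is thus $2-(1-z_{h,l})z_e$.

Paths (a) and (c) together cost $2+z_{h,l}z_e$. Now consider an integer polynomial that consists of arbitrary linear terms in these variables and of such products with nonnegative coefficients. Up to a known additive constant, it is the total cost of a set of weighted paths. Their total weight is at most twice the sum of the absolute values of its coefficients.

*The polynomial of a test.* Put

$$S=\sum_{h=1}^c\sum_{l=1}^{n-1}\bigl(g_h(l)-g_h(l-1)\bigr)z_{h,l}=\sum_{h=1}^cg_h(\xi_h).$$

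We split $\varphi$ into a square and a concave function. The latter is represented with auxiliary binary variables, a device familiar from pseudo-Boolean optimization (see, e.g., [KLT09]). Let $\psi(s)=\varphi(s)-s^2$ and

$$\mu_\theta=2\psi(\theta)-\psi(\theta-1)-\psi(\theta+1),\qquad\lambda=\psi(\Gamma)-\psi(\Gamma-1),\qquad\kappa=\psi(\Gamma)-\lambda\Gamma.$$

Then $0\le\mu_\theta\le4$ and $|\lambda|\le2\Gamma$. For $s=0,\dots,\Gamma$ we have

$$\psi(s)=\kappa+\lambda s+\sum_{\theta=1}^{\Gamma-1}\mu_\theta\min\{0,s-\theta\}, \tag{4}$$

since both sides agree at $\Gamma-1$ and $\Gamma$ and have the same second differences. Let $u_\theta$ be the delay of the final vehicle belonging to this test and to $\theta$, and define

$$R=S^2+\lambda S+\sum_{\theta=1}^{\Gamma-1}\mu_\theta\,u_\theta\,(S-\theta).$$

By (4), the minimum of $R$ over the $u_\theta$ is $\varphi(S)-\kappa$.

Expand $R$ and use $z_{h,l}z_{h,l'}=z_{h,\max\{l,l'\}}$. The remaining products are of the admitted kind and have nonnegative coefficients. There are $O(cn\Gamma)$ terms, and the absolute values of their coefficients sum to at most $\Gamma^2+2\Gamma^2+8\Gamma^2=11\Gamma^2$.

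We add the paths realizing $R$ for every test. Their total weight is at most $22m\Gamma^2$, so every regular solution costs at most $44m\Gamma^2$. Finally, we give each vehicle $(h,n)$ a path of weight $44m\Gamma^2+1$ that uses only this vehicle. These paths cost nothing in regular solutions, and they force every tight optimal solution to be regular. Different tests use different final vehicles, so the formula for OPT follows. QED

### 5.2 Consequences

**Theorem 5** *(TDM) is W[1]-hard with respect to $c$. This holds with one source delay, no slack, $D=1$, $T=2$, and polynomially bounded weights.*

Proof: Deciding whether a simple graph on $\{0,\dots,n-1\}$ has a clique of size $c$, where $2\le c\le n$, is W[1]-hard with respect to $c$ [DF95]. Put $\Gamma=n^2$. For each pair $h<h'$ use a test with $g_h(\xi)=n\xi$, $g_{h'}(\xi)=\xi$ and all other functions zero. Let $\varphi$ vanish exactly at the numbers $na+b$ for which $\{a,b\}$ is an edge. Then $\xi$ fails no test if and only if its entries form a clique of size $c$. Lemma 7 completes the reduction in polynomial time. QED

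**Remark.** Extend each loop by a vehicle $(h,n+1)$, and give the changing activity into it slack 1. In a tight solution this vehicle is on time and this activity is not violated, so all costs stay the same. The events that can gain a delay now induce a single tree. Hence (TDM) is NP-hard even if the never-meet property holds after the *late reduction* of [Sch04], which deletes all other events. The reason is that customers link decisions even when they travel on punctual vehicles.

We turn to the exponents. A *counting constraint* on $N$ Boolean variables consists of literals on distinct variables and a set $Z\subseteq\{0,\dots,N\}$. It is satisfied if the number of true literals lies in $Z$. Clauses and parity constraints of any width are examples. Consider the following hypothesis.

**(H)** *There is no $\delta>0$ such that the maximum number of simultaneously satisfiable constraints among $m$ counting constraints can be computed in time $2^{(1-\delta)N}(N+m)^{O(1)}$.*

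If (H) fails, then CNF-SAT and Max-SAT with clauses of unbounded width can be solved in such a time. We know of no such algorithm for either problem. We do not assume the Exponential Time Hypothesis or its strong form. Those concern clauses of bounded width, and refutations appeared in 2026 (see [MIT26]).

**Theorem 6** *Fix an integer $c$ and reals $\gamma\ge1$ and $\eta\ge0$. If (H) holds, then (TDM) with $c$ conflicts has*

1. *no exact algorithm with running time $O(L^\gamma|\mathcal P|^\eta)$ if $3\gamma+2\eta<c$,*
2. *no $(1+\varepsilon)$-approximation scheme with running time $O(L^\gamma\varepsilon^{-\eta})$ if $3\gamma+2\eta<c$,*
3. *no exact algorithm with running time $O(L^\gamma(k+1)^\eta)$ if $3\gamma+\eta<c$, where $k$ is the largest number of changing activities on a customer path.*

*This remains true with one source delay and no slack.*

Proof: We use the splitting of variables from [Wil05]. After adding dummy variables, divide the $N$ variables into $c$ groups of equal size. Number the $n=2^{N/c}$ assignments of each group from $0$ to $n-1$.

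Fix a constraint. Let $a_h(\xi)\in\{0,\dots,N\}$ be the number of its literals made true by assignment $\xi$ of group $h$. Put

$$g_h(\xi)=(N+1)\xi+a_h(\xi)-a_h(0),\qquad\Gamma=c(N+1)n.$$

These functions satisfy the conditions of Notation 5. The total number of true literals is at most $N$, so it equals

$$\Bigl(\sum_hg_h(\xi_h)+\sum_ha_h(0)\Bigr)\bmod(N+1).$$

We can therefore choose $\varphi$ such that the test is failed exactly if the constraint is not satisfied.

Apply Lemma 7 to the $m$ tests, and let $O^*$ suppress factors polynomial in $N+m$. The instance is built in time $O^*(n^3)$ and has

$$L=O^*(n^3),\qquad|\mathcal P|=O^*(n^2),\qquad k<2n.$$

For $\varepsilon=1/(44m\Gamma^2+1)$ we have $1/\varepsilon=O^*(n^2)$ and $\varepsilon\,\mathrm{OPT}<1$. Since objective values are integers, a $(1+\varepsilon)$-approximation is optimal.

Each of the three algorithms would thus find the minimum number of unsatisfied constraints in time $O^*(n^{c'})=O^*(2^{Nc'/c})$ for some $c'<c$. This contradicts (H). QED

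In Theorems 2 to 4, the exponent of $L$ does not depend on $c$. For any such fixed exponent $\gamma$, Theorem 6 shows under (H) that the exponents $c/2$ can be lowered by at most $3\gamma/2$, and the exponent $c$ by at most $3\gamma$.

## 6 Conclusions

(TDM) and (TDM-const) coincide under the never-meet property, but they react differently to conflicts. The model with constant weights is fixed-parameter tractable in $c$. The exact model is not, unless FPT = W[1]. It becomes so if the number of transfers is bounded or if a fixed relative error is accepted. All algorithms can be applied separately to the connected components of $\mathcal H$, so only the largest number of conflicts in one component matters.

Our results are worst-case bounds. We have not optimized the constants 32 and 768, and we make no claim about performance on real data. Two questions remain. The first is to determine the best constant factor per conflict for small $k$, such as $k=3$. The second is whether the partition of Lemma 6, which branches only where customers link two undecided segments, is a useful rule within branch and bound.

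## References

[BH02] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[Cha13] T. M. Chan. Klee's measure problem made easy. In *Proceedings of FOCS 2013*, pages 410–419, 2013.

[DDL19] V. Dal Sasso, L. De Giovanni, and M. Labbé. Strengthened formulations and valid inequalities for single delay management in public transportation. *Transportation Science*, 53(5):1271–1286, 2019.

[DF95] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[DHSS12] T. Dollevoet, D. Huisman, M. Schmidt, and A. Schöbel. Delay management with rerouting of passengers. *Transportation Science*, 46(1):74–89, 2012.

[GGJ+04] M. Gatto, B. Glaus, R. Jacob, L. Peeters, and P. Widmayer. Railway delay management: Exploring its algorithmic complexity. In *Algorithm Theory – SWAT 2004*, pages 199–211. Springer, 2004.

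[GJPS05] M. Gatto, R. Jacob, L. Peeters, and A. Schöbel. The computational complexity of delay management. In *Graph-Theoretic Concepts in Computer Science*, pages 227–238. Springer, 2005.

[KLT09] P. Kohli, L. Ladický, and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *International Journal of Computer Vision*, 82:302–324, 2009.

[KS25] D. C. Kutner and A. Sommer. Better late, then? The hardness of choosing delays to meet passenger demands in temporal graphs. In *SAND 2025*, volume 330 of *LIPIcs*, article 7, 2025.

[MIT26] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[OY91] M. H. Overmars and C.-K. Yap. New upper bounds in Klee's measure problem. *SIAM Journal on Computing*, 20(6):1034–1045, 1991.

[PR75] J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5:357–370, 1975.

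[Sch04] A. Schöbel. Integer programming approaches for solving the delay management problem. Report in Wirtschaftsmathematik 92, Technische Universität Kaiserslautern, 2004.

[SS10] M. Schachtebeck and A. Schöbel. To wait or not to wait—and who goes first? Delay management with priority decisions. *Transportation Science*, 44(3):307–321, 2010.

[Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
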